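\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand\vmax{\overline{v}}
\newcommand\Rg{\underline{R}}

\begin{document}

\title{An Optimal Distributionally Robust Auction:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller has one object and $n$ bidders with nonnegative private values. She knows the mean of each value and a common upper bound, and the correlation is arbitrary. Suzdaltsev (2020) proved that a \emph{linear score auction} maximizes her worst-case expected revenue among deterministic, dominant-strategy incentive compatible, ex post individually rational mechanisms.

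We prove this theorem with one supporting hyperplane and one identity, used twice. The scores are an explicit function of the hyperplane's slopes, so no fixed point is needed. The proof also covers bidder-specific upper bounds for any $n$, with interior means. A variant shows that an auction with continuous nondecreasing scores is optimal in the same class of mechanisms when the first $k$ moments of each value are known and form an interior moment vector.
\end{abstract}

\section{Introduction}
The revenue-maximizing auction of \cite{myerson} ranks bidders by scores computed from their value distributions. \cite{suz} asks what the seller should do if she knows only the means of the values and an upper bound $\vmax$, and judges a mechanism by its expected revenue under the worst joint distribution consistent with these data. He considers deterministic mechanisms that are dominant-strategy incentive compatible and ex post individually rational. His main theorem is that each of them is matched or beaten by a \emph{corner-hitting linear score auction}. Such an auction rescales each bid by a bidder-specific affine map and sells to the highest score if that score is nonnegative.

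The original proof is long. After dualizing the choice of distribution, it replaces the prices of the given mechanism by truncated affine functions, which need not define a feasible mechanism. It then applies Brouwer's theorem to these functions and takes reserve prices from a suitable fixed point. This requires three cases and a study of the determinant and inverse of an auxiliary matrix. Ties and negative dual variables each call for a further argument.

This paper gives a direct proof. As in the original, we start from an affine function $L$ that bounds revenue from below and whose value at the mean is at least the mechanism's guarantee.\footnote{To be exact, $L$ bounds the positive part of revenue; see lemma \ref{dual}.} Suppose for the moment that its slopes $\lambda_i$ are nonnegative. If bidder $i$ wins at the profile $v$, he pays at most $v_i$. Raising his value to $\vmax$ leaves his payment unchanged and raises $L$ by $\lambda_i(\vmax-v_i)$. Therefore
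\[
L(v)\leq v_i-\lambda_i(\vmax-v_i).
\]
We take the right-hand side as bidder $i$'s score. If nobody wins, then $L(v)\leq 0$. So $L$ never exceeds the larger of zero and the highest score, a statement in which the given mechanism no longer appears.

Now sell to the highest nonnegative score. If the winner lowers his bid to his price, his score is still nonnegative and weakly highest, so the displayed inequality holds at the lowered profile. Reading the computation backwards shows that his price is at least $L(v)$. The new auction thus earns at least $L$ at every profile, and the theorem follows. Negative slopes are handled by writing $\max\{\lambda_i,0\}$ in place of $\lambda_i$ in the score.

The same two steps show that an optimal auction exists and yield the known program for its reserve prices. They also give two extensions within the same class of mechanisms. With bidder-specific upper bounds and interior means, a linear score auction is optimal for every $n$; \cite{suz} treats $n=2$. If the first $k$ moments of each value are known and the moment vector is interior, an auction with continuous nondecreasing scores is optimal.

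\subsection{Relation to literature}
The model, theorem \ref{main}, proposition \ref{exists} and the program in proposition \ref{param} are due to \cite{suz}, and his is the only earlier proof of the theorem that we know of. Three ingredients of our argument also appear in his paper. These are the affine lower bound on revenue (his section 3), the device of raising the winner's value to $\vmax$ (his sections 1 and 4), and the reserve prices $\lambda_i\vmax/(1+\lambda_i)$. He obtains the last in his section 5, after the theorem is proved, when optimizing within the class of linear score auctions. Our contribution is the comparison of $L$ with the highest score. It leads from an arbitrary mechanism straight to these reserve prices and replaces his section 4. We use none of his results in the proofs.

Bounding a payoff by an affine function of known moments is the standard duality for moment problems \citep{smith}. \cite{carrasco} use such bounds to study selling to one buyer. \cite{carroll} uses a separating hyperplane to pass from an arbitrary contract to a linear one with a weakly better guarantee, and our proof has the same overall plan; see \cite{zuo} for a recent argument of this kind with known means. Our scores have the form of the virtual values of \cite{myerson}, with $\lambda_i(\vmax-v_i)$ in the role of the inverse hazard rate.

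Other work on robust auctions concerns different classes of mechanisms or different information. Under mean constraints, \cite{kocyigit} find the best reserve price in a symmetric second-price auction, and \cite{che} studies random reserves. \cite{brooksdu} also take the worst case over information structures. \cite{heli} assume known marginal distributions, and \cite{bachrach} assume known expected order statistics.

\subsection{Organization of the paper}
Section \ref{model} states the model and the theorem. Section \ref{prep} constructs $L$, and section \ref{proof} proves the theorem. Section \ref{paramsol} derives the program for reserve prices, section \ref{ext} contains the extensions, and section \ref{concl} discusses the limits of the method. The Appendix treats means equal to $0$ or $\vmax$.

\section{Model}\label{model}
\textbf{Notation.} We write $a^+=\max\{a,0\}$. The profile $(w,v_{-i})$ is $v$ with its $i$th coordinate replaced by $w$. Inequalities between functions are pointwise.

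There are $n\geq2$ bidders, whose values form a profile $v\in V=[0,\vmax]^n$, where $\vmax>0$. For $y\in V$, let $\Delta(y)$ be the set of Borel distributions on $V$ with mean $y$. The seller knows that the distribution lies in $\Delta(m)$. As in the original proof, we take $m\in(0,\vmax)^n$. The Appendix removes this assumption from theorem \ref{main} and proposition \ref{exists}.

A mechanism $M$ consists of Borel allocation rules $x_i:V\to\{0,1\}$ with $\sum_i x_i\leq1$ and Borel payment rules $t_i:V\to\mathbb{R}$. Let $\mathcal{M}$ be the set of mechanisms such that, for all $i$, $v\in V$ and $w\in[0,\vmax]$,
\begin{align}
v_ix_i(v)-t_i(v)&\geq v_ix_i(w,v_{-i})-t_i(w,v_{-i}),\tag{IC}\\
v_ix_i(v)-t_i(v)&\geq0.\tag{IR}
\end{align}
Revenue is $T^M=\sum_i t_i$, which is at most $\vmax$ by (IR). The seller's problem is
\begin{equation}\label{problem}
\sup_{M\in\mathcal{M}}\Rg(M),\qquad\text{where}\quad \Rg(M):=\inf_{F\in\Delta(m)}\int T^M\,dF.
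\end{equation}

\begin{definition}\label{lsa}
A mechanism in $\mathcal{M}$ is a \emph{linear score auction} if there are scores $s_i(v_i)=\beta_iv_i-\alpha_i$, with $\beta_i>0$ and $\alpha_i\geq0$, such that bidder $i$ wins when $s_i(v_i)$ is above $\max\{0,\max_{j\neq i}s_j(v_j)\}$ and loses when it is below.
\end{definition}

\begin{definition}\label{corner}
A linear score auction is \emph{corner-hitting}, with reserve prices $r\in V$, if its scores can be taken to be $(v_i-r_i)/(\vmax-r_i)$ when $r_i<\vmax$ and $v_i-\vmax$ when $r_i=\vmax$.
\end{definition}

Given linear scores, we always use the following auction. The object is sold exactly when some score is nonnegative. It goes to the highest score, with ties resolved in favor of the lowest index. Losers pay nothing, and the winner $i$ pays the price $p$ that solves
\begin{equation}\label{price}
s_i(p)=\max\Big\{0,\max_{j\neq i}s_j(v_j)\Big\}.
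\end{equation}
Since $s_i(0)\leq0\leq s_i(p)\leq s_i(v_i)$, we have $p\in[0,v_i]$. The auction belongs to $\mathcal{M}$, because each bidder faces a price that does not depend on his bid, wins if he bids above it, and loses if he bids below it.

\begin{theorem}[\citealp{suz}]\label{main}
Given any $M\in\mathcal{M}$, some corner-hitting linear score auction $A$ satisfies $\Rg(A)\geq\Rg(M)$.
\end{theorem}

\begin{proposition}[\citealp{suz}]\label{exists}
The supremum in \eqref{problem} is attained by a corner-hitting linear score auction.
\end{proposition}

We need only one standard property of the mechanisms in $\mathcal{M}$.

\begin{lemma}\label{ic}
Let $M\in\mathcal{M}$. If the object is unsold at $v$, then $T^M(v)\leq0$. If bidder $i$ wins at $v$, then $T^M(w,v_{-i})\leq v_i$ for all $w\in[v_i,\vmax]$.
\end{lemma}
\begin{proof}
By (IR), a loser pays at most zero and a winner pays at most his value. This gives the first claim and the case $w=v_i$ of the second. For $w>v_i$, put $v'=(w,v_{-i})$. The two incentive constraints between $v$ and $v'$ read
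\[
v_i\,(x_i(v')-1)\leq t_i(v')-t_i(v)\leq w\,(x_i(v')-1).
\]
They force $x_i(v')=1$ and $t_i(v')=t_i(v)\leq v_i$. The other bidders lose at $v'$ and so pay at most zero.
\end{proof}

\section{Preparations for the proof: duality}\label{prep}
We use the supporting hyperplane theorem in the following form \citep[theorem 23.4]{rock}. If $g$ is a finite convex function on a convex set $C\subseteq\mathbb{R}^d$ and $m$ is in the relative interior of $C$, then some affine function $L$ satisfies $L\leq g$ on $C$ and $L(m)=g(m)$.

\begin{lemma}\label{dual}
For each $M\in\mathcal{M}$ there is an affine function $L$ with $L\leq(T^M)^+$ on $V$ and $L(m)\geq\Rg(M)^+$.
\end{lemma}
\begin{proof}
For $y\in V$ let $g(y)=\inf_{F\in\Delta(y)}\int(T^M)^+\,dF$, a number in $[0,\vmax]$. Mixing distributions shows that $g$ is convex, and point masses show that $g\leq(T^M)^+$. Also $g(m)\geq\Rg(M)^+$. Let $L$ support $g$ at $m$.
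\end{proof}

\section{Proof of theorem \ref{main}}\label{proof}
For any affine function $L(v)=\lambda_0+\sum_{i=1}^n\lambda_iv_i$, define
\begin{equation}\label{scores}
s_i(v_i):=v_i-\lambda_i^+(\vmax-v_i),\qquad S_L(v):=\max\{0,s_1(v_1),\ldots,s_n(v_n)\}.
\end{equation}
Let $A_L$ be the auction with these scores. It is corner-hitting, because dividing all scores by $\vmax$ does not change the auction, and
\begin{equation}\label{reserves}
\frac{s_i(v_i)}{\vmax}=\frac{v_i-r_i}{\vmax-r_i}\qquad\text{for}\quad r_i=\frac{\lambda_i^+}{1+\lambda_i^+}\,\vmax.
\end{equation}
The largest increase in $L$ that can be obtained by raising $v_i$ is $\lambda_i^+(\vmax-v_i)=v_i-s_i(v_i)$. Hence, for all $i$ and $v\in V$,
\begin{equation}\label{key}
L(v)-s_i(v_i)=\max_{w\in[v_i,\vmax]}L(w,v_{-i})-v_i.
\end{equation}

\medskip
\noindent\textbf{Step 1.} \emph{If $L\leq(T^M)^+$ for some $M\in\mathcal{M}$, then $L\leq S_L$.}

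Fix $v$ and apply lemma \ref{ic}. If $M$ does not sell at $v$, then $L(v)\leq0$. If $M$ sells to bidder $i$, then $L(w,v_{-i})\leq v_i$ for all $w\in[v_i,\vmax]$, so $L(v)\leq s_i(v_i)$ by \eqref{key}.

\medskip
\noindent\textbf{Step 2.} \emph{If $L\leq S_L$, then $L\leq T^{A_L}$, and hence $\Rg(A_L)\geq L(m)$.}

Fix $v$. If $A_L$ does not sell at $v$, then $L(v)\leq S_L(v)=0=T^{A_L}(v)$. If it sells to bidder $i$ at price $p$, let $u=(p,v_{-i})$, as in figure \ref{fig}. By \eqref{price}, $L(u)\leq S_L(u)=s_i(p)$. Identity \eqref{key} at $u$ then gives $L(w,v_{-i})\leq p$ for all $w\in[p,\vmax]$. Taking $w=v_i$ yields $L(v)\leq p=T^{A_L}(v)$. The bound on $\Rg(A_L)$ follows because $\int L\,dF=L(m)$ for every $F\in\Delta(m)$.

\medskip
Given $M$, take $L$ from lemma \ref{dual}. The two steps give $\Rg(A_L)\geq L(m)\geq\Rg(M)$, which proves theorem \ref{main}.\qed

\begin{figure}[ht]
\centering
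\begin{tikzpicture}[scale=4]
\draw[->] (0,0)--(1.12,0) node[below] {$v_1$};
\draw[->] (0,0)--(0,1.12) node[left] {$v_2$};
\draw[dashed] (1,0) node[below] {$\vmax$}--(1,1)--(0,1) node[left] {$\vmax$};
\draw[thick] (0.3,0) node[below] {$r_1$}--(0.3,0.45)--(0,0.45) node[left] {$r_2$};
\draw[thick] (0.3,0.45)--(1,1);
\draw[blue,very thick] (0.58,0.67)--(1,0.67);
\draw[dotted] (0.58,0.67)--(0.58,0) node[below] {$p$};
\fill (0.58,0.67) circle (0.014) node[above left] {$u$};
\fill (0.86,0.67) circle (0.014) node[below] {$v$};
\node at (0.15,0.22) {0};
\node at (0.78,0.28) {1};
\node at (0.25,0.8) {2};
\end{tikzpicture}
\caption{Step 2 for $n=2$. Regions are labeled by the winner, with 0 for no sale. The inequality $L\leq S_L$ at the single point $u$ gives $L\leq p$ on the whole blue segment.}\label{fig}
\end{figure}

\begin{proof}[Proof of proposition \ref{exists}]
Let $K$ be the set of affine functions $L$ with $L\leq S_L$ and $L(m)\geq0$, viewed as a subset of $\mathbb{R}^{n+1}$. It contains $L=0$. It is closed, because $S_L(v)$ is continuous in the coefficients of $L$. It is bounded, because its elements are at most $\vmax$ on $V$ and nonnegative at the interior point $m$, which bounds $L(m)$ and every slope. So some $L^*$ maximizes $L(m)$ over $K$. For any $M\in\mathcal{M}$, the function $L$ of lemma \ref{dual} lies in $K$ by step 1. By step 2, $\Rg(A_{L^*})\geq L^*(m)\geq L(m)\geq\Rg(M)$.
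\end{proof}

\section{Parametric solutions}\label{paramsol}
The inequality $L\leq S_L$ also determines the optimal guarantee. After the substitution $\lambda_i=r_i/(\vmax-r_i)$, the program below is equivalent to the one that \citet[section 5]{suz} derives and solves in closed form.

\begin{proposition}\label{param}
For $m\in(0,\vmax)^n$, the value of \eqref{problem} is the maximum of
\[
G(r):=\sum_{i=1}^n r_i\,\frac{m_i-r_i}{\vmax-r_i}\qquad\text{subject to}\quad 0\leq r_i\leq m_i\ \text{ for all $i$},\quad\sum_{i=1}^nr_i\leq\vmax.
\]
Every maximizer is the vector of reserve prices of an optimal corner-hitting linear score auction.
\end{proposition}
\begin{proof}
Given a feasible $r$, put $\lambda_i=r_i/(\vmax-r_i)$ and $L(v)=\sum_i\lambda_i(v_i-r_i)$. By \eqref{reserves}, $A_L$ has reserve prices $r$, and $L(v)=\sum_i(r_i/\vmax)s_i(v_i)$. The weights $r_i/\vmax$ are nonnegative and sum to at most one, so $L\leq S_L$. Step 2 gives $\Rg(A_L)\geq L(m)=G(r)$.

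Conversely, given $M$, take $L$ from lemma \ref{dual} and $r$ from \eqref{reserves}. By step 1, $L\leq S_L$. Let $a=\max_VL=\lambda_0+\vmax\sum_i\lambda_i^+$, so that $0\leq a\leq\vmax$. Since $\lambda_ir_i=\lambda_i^+r_i$ and $\lambda_i^+(\vmax-r_i)=r_i$, we have $a-\sum_ir_i=L(r)\leq S_L(r)=0$. We can therefore choose $\rho_i\in[0,r_i]$ with $\sum_i\rho_i=a$. Then $\lambda_i^+\geq\rho_i/(\vmax-\rho_i)$, and
\[
\Rg(M)\leq L(m)\leq a-\sum_i\lambda_i^+(\vmax-m_i)\leq\sum_i\Big(\rho_i-\rho_i\,\frac{\vmax-m_i}{\vmax-\rho_i}\Big)=G(\rho).
\]
Replacing each $\rho_i>m_i$ by zero makes $\rho$ feasible and does not lower $G$.
\end{proof}

\section{Extensions}\label{ext}
\subsection{Different upper bounds}
The next result is theorem 2 of \cite{suz} when $n=2$.

\begin{theorem}\label{bounds}
Let $V=\prod_{i=1}^n[0,\vmax_i]$ and $0<m_i<\vmax_i$ for all $i$. Then the supremum in \eqref{problem} is attained by a linear score auction with scores of the form $v_i-\lambda_i^+(\vmax_i-v_i)$.
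\end{theorem}
\begin{proof}
Write $\vmax_i$ wherever $\vmax$ denotes bidder $i$'s highest value, and $\max_i\vmax_i$ wherever it bounds revenue or $L$. Lemmas \ref{ic} and \ref{dual}, identity \eqref{key}, steps 1 and 2 and the proof of proposition \ref{exists} then hold as written. Equality of the bounds was used only to show that $A_L$ is corner-hitting, which is not claimed here.
\end{proof}

\subsection{Higher moments}
\citet[section 8]{suz} lists higher moments as a setting to which his proof does not readily extend. Identity \eqref{key} can serve as the definition of the scores whenever $L$ is additively separable, so our proof extends to moments of the individual values.

Return to $V=[0,\vmax]^n$ and let $h(v)=(v_i^j)_{1\leq i\leq n,\,1\leq j\leq k}$. Suppose the seller knows only that $\int h\,dF=\mu$, and take the infimum in \eqref{problem} over all such distributions on $V$. A \emph{score auction} has continuous nondecreasing scores, allocates as in section \ref{model}, and charges the winner the infimum of his winning bids. A winner who raises his bid still wins and pays the same price, so such an auction belongs to $\mathcal{M}$.

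\begin{theorem}\label{moments}
If $\mu$ lies in the interior of the convex hull $C$ of $h(V)$, then a score auction maximizes worst-case expected revenue over $\mathcal{M}$.
\end{theorem}
\begin{proof}
Given $M$, repeat the proof of lemma \ref{dual} with $g$ defined on moment vectors $y\in C$ and supported at $\mu$. Composing the supporting function with $h$ gives $L(v)=\lambda_0+\sum_i\ell_i(v_i)$, where $\ell_i(w)=\sum_{j=1}^k\lambda_{ij}w^j$, such that $L\leq(T^M)^+$. The expectation of $L$ is the same under all feasible distributions and is at least $\Rg(M)^+$. Put
\[
s_i(v_i):=v_i+\ell_i(v_i)-\max_{w\in[v_i,\vmax]}\ell_i(w),
\]
and define $S_L$ as before. Each $s_i$ is continuous and satisfies both $s_i(v_i)\leq v_i$ and \eqref{key}. Step 1 therefore gives $L\leq S_L$.

For step 2, take any $L$ of this form with $L\leq S_L$. Let $A_L$ be the score auction with scores $\hat s_i(v_i):=\max_{w\in[0,v_i]}s_i(w)$. If it does not sell at $v$, then $L(v)\leq S_L(v)=0$. Suppose it sells to $i$ at price $p$, and let $\sigma=\max\{0,\max_{j\neq i}\hat s_j(v_j)\}$. Then $s_i(0)\leq0\leq\sigma\leq\hat s_i(p)$, the last inequality by continuity. The intermediate value theorem gives $q\in[0,p]$ with $s_i(q)=\sigma$. Since $s_j\leq\hat s_j$, we have $S_L(q,v_{-i})=s_i(q)$. Now \eqref{key} at $(q,v_{-i})$ gives $L(v)\leq q\leq p$. Thus $L\leq T^{A_L}$.

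It remains to maximize the expectation of $L$ over those $L$ that have nonnegative expectation and satisfy $L\leq S_L$. As in the proof of proposition \ref{exists}, their coefficients form a nonempty closed set. The set is bounded, because the corresponding affine functions are at most $\vmax$ on $C$ and nonnegative at the interior point $\mu$. So a maximizer $L^*$ exists, and $A_{L^*}$ is optimal.
\end{proof}

\section{Conclusion}\label{concl}
The optimality of linear score auctions follows from the inequality $L\leq S_L$. Every affine lower bound on the revenue of a mechanism in $\mathcal{M}$ satisfies it, and every affine function that satisfies it bounds from below the revenue of its own auction $A_L$. We have not revisited the description of all optimal two-bidder mechanisms in \cite{suz}. The method also has two limits.
\begin{itemize}
\item \textbf{Randomized mechanisms.} Lemma \ref{ic} rests on the fact that a winner's payment stays fixed as his value rises. With lotteries, a higher bid can buy a higher probability of winning at a higher payment, and step 1 fails.
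\item \textbf{Cross moments.} Information about covariances adds products $v_iv_j$ to $L$. The function defined by \eqref{key} may then depend on $v_{-i}$, so theorem \ref{moments} does not cover this case.
\end{itemize}

\section*{Appendix: means on the boundary}
We check that theorem \ref{main} and proposition \ref{exists} hold for every $m\in[0,\vmax]^n$.

If $m_i=\vmax$ for some $i$, then $v_i=\vmax$ almost surely. The corner-hitting auction with all reserve prices equal to $\vmax$ earns $\vmax$, which no mechanism in $\mathcal{M}$ can exceed.

Otherwise, let $Z=\{i:m_i=0\}$. Every distribution in $\Delta(m)$ is supported on the face $V'=\{v\in V:v_i=0\text{ for all }i\in Z\}$, and $m$ lies in the relative interior of $V'$. Carry out sections \ref{prep} and \ref{proof} on $V'$, using affine functions with $\lambda_i=0$ for $i\in Z$. For these bidders $w$ ranges over $\{0\}$, and \eqref{key} is trivial. The profile $u$ in step 2 stays in $V'$, because $0\leq p\leq v_i$. The scores \eqref{scores} still define a corner-hitting auction on all of $V$, and its guarantee depends only on its revenue on $V'$. Both results follow.

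\end{document}
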